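# Towers of Busy Beavers in the Identification of Categorial Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kanazawa (1996) showed that the classical categorial grammars with at most $k$ types per symbol are learnable from strings. His learner relies on *characteristic sets*: finite samples that force every $k$-valued grammar generating them to generate the whole target. We determine how long the sentences in such a sample must be, for a fixed infinite context-free target and large $k$. If the target is a bounded language, the length is doubly exponential in a polynomial in $k$. Otherwise, both the length and the number of sentences are obtained by iterating the busy beaver function $rk+O(1)$ times, where $r\ge 2$ is an explicit invariant of the target. For unbounded regular targets, the same holds for Angluin's tell-tales, and so constrains every learner, computable or not. For the set of all non-empty strings over $s\geq 2$ symbols, the number of iterations is $sk+O(1)$.

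**Key words:** busy beaver function, categorial grammar, characteristic set, finite elasticity, identification in the limit, tell-tale.

## 1. Introduction

A learner who hears only grammatical sentences is never told that her guess is too general. She can be safe from this error only when the sentences she has heard fit no smaller language among those she considers possible. Angluin (1980) showed that, in a class that is learnable in the sense of Gold (1967), every language has a finite sample with this property, called a *tell-tale*. A learnability theorem thus promises that a finite amount of evidence settles the matter. It need not say how much.

Kanazawa (1996) proved such a theorem for the $k$-valued classical categorial grammars. His proof begins with a very small bound: over $n$ symbols, an ascending chain of rigid structure languages has at most $n$ steps. König's Lemma then carries the result from rigid to $k$-valued grammars, and from structures to strings. The outcome is that each language has a finite *characteristic set*, a strong form of tell-tale, on which the correctness of his algorithm rests. No estimate of its size is given.

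In this paper, we supply the estimate. Take the simplest of targets, the set of all non-empty strings over two symbols, and ask for the least $\ell$ such that any $k$-valued grammar generating all of them up to length $\ell$ generates the rest. The answer is
$$\underbrace{B(B(\cdots B}_{2k+O(1)\text{ times}}(0)\cdots)),$$
where $B$ is the busy beaver function. Apart from a constant number of them, *each entry in the lexicon costs one application of $B$*. The height of the tower is Kanazawa's chain bound, up to an additive constant. We find the height for every unbounded context-free target, and show that for infinite bounded targets the length drops to doubly exponential.

The lower bounds known to us for these grammars concern the computation of consistent hypotheses (Costa Florêncio 2003, Costa Florêncio and Fernau 2012). For related classes there are ordinal bounds on mind changes (Ambainis, Jain, and Sharma 1999). Closest to our question is de la Higuera's (1997) use of undecidability to rule out polynomial characteristic samples for context-free grammars. We also use the invalid computations of Hartmanis (1967), which are the standard source of non-recursive bounds in language theory (Meyer and Fischer 1971; Gruber, Holzer, and Kutrib 2009). Encoding a machine in a grammar of computably bounded size, however, yields at most $B(f(k))$ with $f$ computable, which is eventually below $B(B(k))$. Our bounds exceed every fixed iterate of $B$. The new step is to let a single long type select a program whose output determines how long the next type may be.

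## 2. Preliminaries

We fix a finite alphabet $\Sigma$. Target languages are subsets of $\Sigma^+$, and $\subset$ denotes proper inclusion. The *first* string of a set is its least element in the length-lexicographic order. The $p$-th symbol of $w$ is $w[p]$.

### 2.1. Classical Categorial Grammars

Types are built with $/$ and $\backslash$ from primitive types, among which is a distinguished type $t$. They combine by the rules $X/Y,\,Y\Rightarrow X$ and $Y,\,Y\backslash X\Rightarrow X$. The *head* of a type is the primitive type that remains when all its arguments have been supplied.

A *grammar* $G$ is a finite set of *entries*, each pairing a symbol with a type. Its *size* is the number of occurrences of primitive types in its entries. A string belongs to $\mathrm L(G)$ if types can be chosen for its symbols so that they combine to $t$. The *structure* of such a parse is its binary tree, with the symbols and the direction of each application kept and the types erased. The set of these structures is $\mathrm{FL}(G)$.

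A grammar is *$k$-valued* if it has at most $k$ entries for each symbol, and *rigid* if it is 1-valued. We write $\mathcal G_k$ for the class of $k$-valued grammars over $\Sigma$. We use four known results.

THEOREM 1.

(a) (Bar-Hillel, Gaifman, and Shamir 1960.) *Every context-free subset of $\Sigma^+$ has a grammar whose types are of the forms $p$, $p/q$, $(p/q)/q'$, with $p,q,q'$ primitive.*

(b) (Buszkowski and Penn 1990; see Kanazawa 1996, Propositions 24 and 31.) *There is an algorithm* RG *such that, whenever $G$ is rigid and $S\subseteq \mathrm{FL}(G)$ is finite, $\mathrm{RG}(S)$ is a rigid grammar with $S\subseteq\mathrm{FL}(\mathrm{RG}(S))\subseteq\mathrm{FL}(G)$.*

(c) (Kanazawa 1996, Proposition 51.) *If $F_0\subset\cdots\subset F_j$ are structure languages of rigid grammars over an alphabet of $n$ symbols, then $j\le n$.*

(d) (Kanazawa 1996, Proposition 79.) *The language of a grammar with $n$ entries has an $\epsilon$-free context-free grammar with at most $2n$ rules.*

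### 2.2. Characteristic Sets and Tell-Tales

DEFINITION 2. Let $\mathcal G$ be a class of grammars and $D$ a finite subset of a language $L$.

- $D$ is a *characteristic set* for $L$ in $\mathcal G$ if every $G\in\mathcal G$ with $D\subseteq \mathrm L(G)$ has $L\subseteq\mathrm L(G)$.
- $D$ is a *tell-tale* for $L$ in $\mathcal G$ if no $G\in\mathcal G$ has $D\subseteq\mathrm L(G)\subset L$.

We let $\chi_L(k)$ be the least $\ell$ such that the sentences of $L$ of length at most $\ell$ form a characteristic set for $L$ in $\mathcal G_k$.

Every characteristic set is a tell-tale. When $L$ is $k$-valued, characteristic sets are the sets $D_L$ of Kanazawa's Lemma 64, which he credits to Kapur.

### 2.3. The Busy Beaver Function

We use the program-size form of Radó's (1962) function. Fix a partial computable $U\colon\{0,1\}^*\rightharpoonup\mathbb N$ that is universal in the usual sense: for each partial computable $f$ there is a string $u$ with $U(up)=f(p)$ for all $p$.

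DEFINITION 3. $B(n)$ is the largest of $n+1$ and the values $U(p)$ with $|p|\le n$. We write $B^j$ for the $j$-th iterate of $B$, and put $T(j)=B^j(0)$.

Thus $B$ is non-decreasing, $B(n)>n$, and $T(n)\ge n$.

LEMMA 4. *In each of the following, $c$ is a constant depending only on $f$.*

(a) *If $f$ is partial computable, then $f(p)\le B(|p|+c)$ whenever $f(p)$ is defined.*

(b) *If $f\colon\mathbb N\to\mathbb N$ is computable, then $f(B(n))\le B(n+c)$ for all $n$.*

(c) *If $f$ is computable, then $f(n)\le B(n)$ for large $n$, and $f(n)\le B^c(n)$ for all $n$.*

(d) *If $f$ is computable and $a_{i+1}\le B(f(a_i))$ for all $i<n$, then $a_n\le B^{n+c}(a_0)$.*

*Proof.* Part (a) follows from universality. For (b), apply (a) to $p\mapsto f(U(p))$ and to $p\mapsto f(|p|+1)$.

In (c) and (d) we may assume that $f$ is non-decreasing and $f(n)\ge n$. Applying (a) to binary numerals gives $f(n)\le B(n)$ for all $n$ from some $n_0$ on. Hence $f(n)\le f(B^{n_0}(n))\le B^{n_0+1}(n)$ for all $n$.

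For (d), use (b) to choose $c_1$ with $2f(B(y))\le B(y+c_1)$ for all $y$. Put $b_i=2\max(f(a_i),c_1)$. Then
$$2f(a_{i+1})\le B(f(a_i)+c_1)\le B(b_i),$$
and also $2c_1\le B(b_i)$, so $b_{i+1}\le B(b_i)$. Therefore $a_n\le b_n\le B^n(b_0)$, and $b_0\le B^c(a_0)$ by (c). ∎

By (a) and (d), a different choice of $U$ changes the height of a tower $T(j)$ by at most an additive constant.

### 2.4. The Main Theorem

A language is *bounded* if it is included in $w_1^*\cdots w_d^*$ for some strings $w_1,\dots,w_d$. Subsets and finite unions of bounded languages are bounded.

DEFINITION 5. For $A\subseteq\Sigma$, let $L_A$ consist of the sentences of $L$ in which exactly the symbols of $A$ occur. The *rank* of an unbounded language $L$ is the largest $|A|$ such that $L_A$ is unbounded.

EXAMPLE 6. The rank is always at least 2. If $|\Sigma|\geq 2$, then $\Sigma^+$ has rank $|\Sigma|$. The language $\{a,b\}^+\cup\{c\}$ has rank 2, while $\{a,b\}^+c$ has rank 3.

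THEOREM 7 (Main Theorem). *Let $L\subseteq\Sigma^+$ be an infinite context-free language. There is a constant $c$ such that the following hold for all sufficiently large $k$.*

(i) *If $L$ is bounded, then $2^{2^{k/c}}\le\chi_L(k)\le 2^{2^{ck^2}}$.*

(ii) *If $L$ is unbounded and has rank $r$, then some characteristic set for $L$ in $\mathcal G_k$ has at most $T(rk+c)$ sentences, each of length at most $T(rk+c)$. Every characteristic set for $L$ in $\mathcal G_k$ contains at least $T(rk-c)$ sentences of length at least $T(rk-c)$.*

(iii) *If $L$ is unbounded and regular, then* (ii) *also holds for tell-tales.*

## 3. Upper Bounds

### 3.1. The Bound Given by Buszkowski's Algorithm

PROPOSITION 8. *There is a constant $c$, depending only on $\Sigma$, with the following property. If $A\subseteq\Sigma$ and $L\subseteq A^+$ has a categorial grammar of size at most $m$, then $\chi_L(k)\le B^{k|A|+c}(m)$ for all $k\ge1$.*

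*Proof.* Let $G\in\mathcal G_k$ with $L\not\subseteq\mathrm L(G)$. We must find a string in $L-\mathrm L(G)$ within the stated length.

Discard the entries for symbols outside $A$. Give the remaining entries distinct subscripted copies of their symbols. This produces a rigid grammar $G'$ over at most $k|A|$ symbols. For a structure $\tau$, let $\mathrm{str}(\tau)$ be its yield with the subscripts erased. For a finite set $S$ of structures on which RG is defined, put
$$M(S)=\{\,\mathrm{str}(\tau)\mid \tau\in\mathrm{FL}(\mathrm{RG}(S))\,\}.$$
If $S\subseteq\mathrm{FL}(G')$, then $M(S)\subseteq\mathrm L(G)$ by Theorem 1(b).

Start with $S_0=\emptyset$. Given $S_i\subseteq\mathrm{FL}(G')$, let $w_i$ be the first string of the non-empty set $L-M(S_i)$. If $w_i\notin\mathrm L(G)$, stop. Otherwise, form $S_{i+1}$ by adding a structure $\tau\in\mathrm{FL}(G')$ with $\mathrm{str}(\tau)=w_i$. By Theorem 1(b),
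$$\mathrm{FL}(\mathrm{RG}(S_i))\subset\mathrm{FL}(\mathrm{RG}(S_{i+1})).$$
By Theorem 1(c), the process therefore stops at some $j\le k|A|$, with $w_j\in L-\mathrm L(G)$.

Put $a_0=m$ and $a_{i+1}=a_i+|w_i|$. The structures in $S_i$ have at most $a_i$ leaves altogether. Renumbering the copies of a symbol does not affect $M(S_i)$, so in describing $S_i$ we may take all subscripts to be at most $a_i$. Hence $a_i$, the set $S_i$, and the grammar for $L$ have a joint binary code whose length is computably bounded in $a_i$, independently of $k$.

From this code, a search finds $w_i$ and thus $a_{i+1}$. By Lemma 4(a), $a_{i+1}\le B(f(a_i))$ for a computable $f$ depending only on $\Sigma$. Lemma 4(d) now gives $|w_j|\le a_{j+1}\le B^{k|A|+c}(m)$. ∎

### 3.2. Bounded Languages

For bounded targets we can afford to pass to rewriting grammars. A rewriting grammar is *non-contracting* if no rule has a right-hand side shorter than its left-hand side. The next lemma is in essence the argument of Shinohara (1990).

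LEMMA 9. *Let $G$ be a non-contracting grammar with at most $n$ rules, and let $L\not\subseteq\mathrm L(G)$. Then there are $j\le n$, subgrammars $G_0\subset\cdots\subset G_j$ of $G$, and strings $w_0,\dots,w_j$ such that:*

- *$G_i$ has $i$ rules, and $w_i$ is the first string of $L-\mathrm L(G_i)$;*
- *for $i<j$, both sides of the rule added to $G_i$ have length at most $|w_i|$;*
- *$w_j\notin\mathrm L(G)$.*

*Proof.* Start with no rules. As long as $w_i\in\mathrm L(G)$, take a derivation of $w_i$ in $G$ and add one rule that it uses and $G_i$ lacks. No string in that derivation is longer than $w_i$. ∎

We need to bound the least vector missed by a union of semilinear sets. For estimates of this kind in general, see Chistikov and Haase (2016). We prove the form that we use. For a finite set $P$ of vectors, $\mathbb NP$ and $\mathrm{cone}(P)$ denote the sets of its non-negative integer and real combinations, respectively.

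LEMMA 10. *Fix $b\in\mathbb N^d$ and a matrix $Q\in\mathbb N^{d\times e}$. There is a constant $c$ with the following property. Let $N\ge2$ and $h\ge1$, and let $X_j=C_j+\mathbb NP_j$ for $1\le j\le h$, where $C_j,P_j\subseteq\{0,\dots,N\}^d$. If $b+Qy\notin\bigcup_jX_j$ for some $y\in\mathbb N^e$, then this holds for some $y$ with entries at most $N^{ch}$.*

*Proof.* Call an integer or an integer vector *small* if its entries have absolute value $N^{O(1)}$, with constants depending only on $b$ and $Q$. We use the following fact.

> (∗) Let $W$ be a finite set of small vectors containing the unit vectors, in dimension $d$ or $e$. Every real vector $y$ is a positive combination of at most $\max(d,e)$ small non-zero vectors $u$ such that, for each $w\in W$, the product $w\cdot u$ is zero or has the same sign as $w\cdot y$.

Indeed, the real vectors satisfying these sign conditions form a pointed polyhedral cone containing $y$. Its extreme rays have small generators by Cramer's rule, and Carathéodory's theorem bounds the number needed.

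If $v\notin\mathrm{cone}(P_j)$, Farkas' lemma gives a real vector $a$ with
$$a\cdot v<0\quad\text{and}\quad a\cdot p\ge0\ \text{ for all }p\in P_j. \tag{1}$$
Apply (∗) to $a$, with $W$ consisting of $P_j$ and the unit vectors. One of the resulting small vectors again satisfies (1). So we can fix a finite set $\mathcal A$ of small vectors that contains a solution of (1) for every such $j$ and $v$. Let $R$ be a small upper bound on $|a\cdot v|$ for $a\in\mathcal A$ and $v\in\{b\}\cup\bigcup_jC_j$.

Choose $y\in\mathbb N^e$ with $b+Qy\notin\bigcup_jX_j$ and with the least sum of entries. We may assume $y\neq0$. Apply (∗), with $W$ consisting of the unit vectors and all $Q^{\mathsf T}a$ for $a\in\mathcal A$. This gives $y=\sum_i\lambda_iu_i$ with small non-zero $u_i\in\mathbb N^e$. Let $\lambda_1$ be the largest coefficient.

For each $j$ with $Qu_1\in\mathrm{cone}(P_j)$, Carathéodory's theorem and Cramer's rule give a small positive integer $\Delta_j$ with $\Delta_jQu_1\in\mathbb NP_j$. Let $\Delta\le N^{O(h)}$ be the product of these integers.

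Suppose that $\lambda_1>\Delta+2R$. Then $y'=y-\Delta u_1$ belongs to $\mathbb N^e$. We show that $b+Qy'\notin X_j$ for every $j$.

CASE 1. $Qu_1\in\mathrm{cone}(P_j)$. Then $\Delta Qu_1\in\mathbb NP_j$, so $b+Qy'\in X_j$ would imply $b+Qy\in X_j$.

CASE 2. $Qu_1\notin\mathrm{cone}(P_j)$. Take $a\in\mathcal A$ satisfying (1) for $v=Qu_1$, so that $a\cdot Qu_1\le-1$. The sign conditions give $a\cdot Qy<0$, and hence $a\cdot Qu_i\le0$ for all $i$. Therefore
$$a\cdot(b+Qy')\le R-(\lambda_1-\Delta)<-R.$$
But $a\cdot v\ge-R$ for all $v\in X_j$.

This contradicts the choice of $y$. So $\lambda_1\le\Delta+2R$, and the bound follows. ∎

LEMMA 11. *Let $L$ be a bounded context-free language. There is a constant $c$ with the following property. If a context-free grammar $G$ has at most $n\ge1$ rules, with right-hand sides of length at most $\ell\ge2$, and $L\not\subseteq\mathrm L(G)$, then $L-\mathrm L(G)$ contains a string of length at most $\ell^{2^{cn}}$.*

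*Proof.* Let $L\subseteq w_1^*\cdots w_d^*$ with all $w_i$ non-empty. For a language $M$, put
$$\widehat M=\{\,v\in\mathbb N^d\mid w_1^{v_1}\cdots w_d^{v_d}\in M\,\}.$$
Take a fixed non-deterministic automaton without $\epsilon$-moves that reads $w_1^*\cdots w_d^*$ and outputs the $i$-th of $d$ new letters on completing a copy of $w_i$. Its usual product with $G$ is a context-free grammar with Parikh image $\widehat{\mathrm L(G)}$. After useless symbols are removed, it has at most $\nu=O(n)$ non-terminals, and its right-hand sides have length at most $\ell$.

We follow the proof of Parikh's (1966) theorem. Put $\eta=\nu(\nu+1)+1$. For a set $Z$ of non-terminals, let $C_Z$ consist of the Parikh vectors of complete derivation trees of height at most $\eta$ that use exactly the non-terminals in $Z$. Let $P_Z$ consist of the Parikh vectors of $uv$, for *pumps* $X\Rightarrow^*uXv$ of height at most $\eta$ that use only non-terminals in $Z$. Then
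$$\widehat{\mathrm L(G)}=\bigcup_Z\,(C_Z+\mathbb NP_Z).$$

The inclusion from right to left is obtained by inserting pumps. For the converse, consider a tree in which some non-terminal occurs $\nu+2$ times on a path. A minimal subtree with this property has height at most $\eta$ and contains $\nu+1$ disjoint pumps. Mark one occurrence of each non-terminal in the whole tree, and remove a pump containing no mark. Repeating this leaves a tree of height at most $\eta$ with the same non-terminals.

The union has at most $2^\nu$ terms, and the entries of $C_Z$ and $P_Z$ are at most $\ell^\eta$. The same argument shows that $\widehat L$ is a fixed finite union of sets $b+Q\mathbb N^e$. One of these is not included in $\widehat{\mathrm L(G)}$. Lemma 10 gives a string of $L-\mathrm L(G)$ of length $\ell^{O(\eta2^\nu)}$. ∎

PROPOSITION 12. *If $L$ is a bounded context-free language, then $\chi_L(k)\le2^{2^{ck^2}}$ for some $c$ and all $k\geq1$.*

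*Proof.* Suppose a $k$-valued grammar fails to generate all of $L$. Convert it by Theorem 1(d) into an $\epsilon$-free context-free grammar with at most $n=2k|\Sigma|$ rules, and apply Lemma 9. Put $\ell_i=\max(2,|w_0|,\dots,|w_{i-1}|)$. By Lemma 11, $\ell_{i+1}\le\ell_i^{2^{cn}}$. Hence $|w_j|\le2^{2^{cn(n+1)}}$. ∎

## 4. Lower Bounds

We begin with the bound needed for bounded targets.

PROPOSITION 13. *If $L$ is infinite, $j\ge1$, and $k\ge3j+1$, then $\chi_L(k)>2^{2^{j-1}}$.*

*Proof.* Let $m_0=1$ and $m_{i+1}=m_i^2+m_i+1$. Take distinct primitive types $x_0,\dots,x_j$ with $x_j=t$. Assign to every symbol the type $x_0$ and, for each $i<j$, the three types with head $x_{i+1}$ that take $0$, $1$, and $m_i+1$ arguments $x_i$ on the right.

By induction, the strings of type $x_i$ are exactly those of length $1,\dots,m_i$. So this $k$-valued grammar generates all non-empty strings of length at most $m_j$, but not all of $L$. Finally, $m_j\ge2^{2^{j-1}}$. ∎

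For unbounded targets, the plan is as follows. A fixed part of the lexicon generates everything except certain strings that encode a sequence of choices. Each further entry generates the strings that fail to make one prescribed choice. The strings left out must make all the prescribed choices, and this forces them to be long.

### 4.1. Records

For $q\ge1$, let $\langle q\rangle$ be the binary numeral of $q$ without its leading 1. Define a partial computable function $\theta$ on the positive integers by
$$\theta(2q-1)=1,\qquad\theta(2q)=2^{U(\langle q\rangle)+2}.$$

DEFINITION 14. A *record* with *seed* $a$ is a binary string $0^a1z_0z_1\cdots z_j$, with $j\ge0$, whose *blocks* $z_i$ satisfy the following conditions:

- $|z_0|=2^{a+2}$;
- for $i<j$, the block $z_i$ contains exactly one 1, and if $z_i[p]=1$, then $\theta(p)$ is defined and $|z_{i+1}|=\theta(p)$;
- $z_j$ contains no 1.

We write $R_a$ for the set of records with seed $a$. A string $\rho$ *passes* a set $I$ of positions if no $p\in I$ has $p\le|\rho|$ and $\rho[p]=0$.

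Each $R_a$ is recursively enumerable, and so is $\bigcup_aR_a$. An arbitrary string can pass $I$ merely by being short. The final block of zeros prevents a record from doing so for the sets $I$ constructed next.

LEMMA 15 (Key Lemma). *There is an $a_*$ with the following property. Let $a\ge a_*$, $n\ge0$, and $N=B^n(a)$. Then there are sets $I_1,\dots,I_N$, each consisting of $n+1$ positions greater than $a+1$, such that:*

(i) *each $I_j$ is passed by some member of $R_a$;*

(ii) *no member of $R_a$ passes two of the sets;*

(iii) *if $\rho\in R_a$ passes $I_j$, then $|\rho|\ge N$ and $|\rho|\ge\max I_j$.*

*Proof.* By Lemma 4(c), choose $a_*$ so that $B(a)>a+1$ for $a\ge a_*$. Put $a_i=B^i(a)$. Then for each $i$ there is a $q_i$ with $|\langle q_i\rangle|\le a_i$ and $U(\langle q_i\rangle)=a_{i+1}$. Note that
$$2q_i<2^{a_i+2},\qquad \theta(2q_i)=2^{a_{i+1}+2}.$$
Let $z_i^*$ be the block of length $2^{a_i+2}$ whose only 1 is at position $2q_i$. Put
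$$\sigma=0^a1z_0^*\cdots z_{n-1}^*,$$
and let $p_i$ be the position in $\sigma$ of the 1 in $z_i^*$. For $1\le j\le N$, define
$$I_j=\{p_0,\dots,p_{n-1},\ |\sigma|+2j-1\}.$$

Suppose $\rho\in R_a$ passes $I_j$. We show by induction on $i\le n$ that the first $i$ blocks of $\rho$ are $z_0^*,\dots,z_{i-1}^*$, and that they are followed by a block $z_i$ of length $2^{a_i+2}$.

INDUCTION BASIS. For $i=0$, this is part of Definition 14.

INDUCTION STEP. Let $i<n$. Position $p_i$ lies inside $z_i$, so $\rho[p_i]=1$. A block has at most one 1, so $z_i=z_i^*$. Since $z_i$ contains a 1, it is not the last block, and the next block has length $\theta(2q_i)=2^{a_{i+1}+2}$.

Thus $\rho$ begins with $\sigma z_n$, where $|z_n|=2^{N+2}>2N$. This gives (iii). It also shows that the only 1 in $z_n$ is at position $2j-1$, which gives (ii). For (i), take this $z_n$ and the record $\sigma z_n0$. ∎

### 4.2. From Records to Types

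The next lemma puts the construction of Hartmanis (1967) into the form we need.

LEMMA 16. *Let $R\subseteq\{0,1\}^+$ be recursively enumerable. There are $e\ge1$, a set $V\subseteq\{0,1\}^*$ with context-free complement, and a surjection $\pi\colon V\to R$ such that, for all $b\in V$:*

(i) *every extension $bb'$ belongs to $V$, and $\pi(bb')=\pi(b)$;*

(ii) *if $1\le p\le|\pi(b)|$, then $|b|>ep+1$ and $b[ep+1]=\pi(b)[p]$.*

*Proof.* Take a Turing machine accepting $R$. Write its accepting computations as sequences of configurations, each followed by $\#$, with alternate configurations reversed. They form a set $\mathrm{Val}\subseteq\Gamma^*$ whose complement is context-free (Hartmanis 1967; see Hopcroft and Ullman 1979, Section 8.6). The computation on input $\rho$ begins with $q_0\rho\#$, where $q_0$ is the initial state.

Add a new symbol $\dashv$. Let $\gamma$ be an injective coding of $\Gamma\cup\{\dashv\}$ by binary strings of a common length $e$, such that $\gamma(0)$ begins with 0 and $\gamma(1)$ begins with 1. Put
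$$V=\gamma(\mathrm{Val}\dashv)\{0,1\}^*,$$
and let $\pi$ return the input of the encoded computation. Then (i) and (ii) hold. The complement of $V$ is the union of the context-free set $\gamma((\Gamma^*-\mathrm{Val})\dashv)\{0,1\}^*$ and the complement of the regular set $\gamma(\Gamma^*\dashv)\{0,1\}^*$. ∎

Given languages $Z_1,\dots,Z_l$, a *product* is a finite concatenation of *factors*, each of which is one of the $Z_i$ or a single symbol. A product is *anchored* on $A\subseteq\Sigma$ if every symbol of $A$ occurs as one of its factors.

LEMMA 17. *Let $K,Z_1,\dots,Z_l\subseteq\Sigma^+$ be context-free. There is a constant $c_0$ with the following property. If $P_1,\dots,P_n$ are products anchored on a non-empty set $A$, then $K\cup P_1\cup\cdots\cup P_n$ has a $(c_0+\lceil n/|A|\rceil)$-valued grammar, whose size is at most $c_0$ plus the total number of factors. It also has an $\epsilon$-free context-free grammar with at most $c_0+n$ rules.*

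*Proof.* Include the single symbols among the $Z_i$, and put $Z_0=K$. Take grammars for the $Z_i$ as in Theorem 1(a). Rename their primitive types so that they are disjoint and differ from $t$, and let $t_i$ be the distinguished type of the $i$-th grammar. Form their union. For every entry with head $t_0$, add a copy in which the head occurrence is changed to $t$. This is the fixed part of the grammar.

For each product choose an anchor $a\in A$, using no symbol more than $\lceil n/|A|\rceil$ times. Write the product as
$$Z_{i_1}\cdots Z_{i_g}\,a\,Z_{j_1}\cdots Z_{j_h}.$$
Give $a$ one new type, with head $t$, that takes $t_{j_1},\dots,t_{j_h}$ on the right and then $t_{i_g},\dots,t_{i_1}$ on the left.

All arguments in the resulting grammar are primitive types other than $t$. So the strings of type $t_i$ are still exactly those of $Z_i$, and a parse of a sentence uses exactly one entry with head $t$. The copied entries contribute $K$, and each new entry contributes its product.

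For the last assertion, take disjoint context-free grammars for the $Z_i$ and a new start symbol, with one rule for $K$ and one for each product. ∎

### 4.3. Proof of the Main Theorem

DEFINITION 18. A *frame* for $L$ consists of strings $x,y,z,u_0,u_1,v_0,v_1$ with $u_0\ne u_1$, $|u_0|=|u_1|$, and $|v_0|=|v_1|$, such that
$$W(b)=x\,u_{b_1}\cdots u_{b_m}\,y\,v_{b_m}\cdots v_{b_1}\,z\in L$$
for every binary string $b=b_1\cdots b_m$ with $m\ge0$. Its *width* is the number of distinct symbols in $xyz$. It is *flat* if $v_0=v_1=\epsilon$.

LEMMA 19. *If $L$ is an unbounded context-free language of rank $r$, then $L$ or its reversal has a frame of width $r$. If $L$ is also regular, then $L$ has a flat frame of width $r$.*

*Proof.* Choose $A$ with $|A|=r$ and $L_A$ unbounded. Take a context-free grammar for $L_A$ without useless symbols, right-linear if $L$ is regular. By Ginsburg and Spanier (1964), such a grammar generates an unbounded language only if it has derivations $X\Rightarrow^*uXv$ and $X\Rightarrow^*u'Xv'$, with terminal strings satisfying $uu'\ne u'u$ or $vv'\ne v'v$.

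For a right-linear grammar, $v=v'=\epsilon$ and the first alternative holds. In general it holds after a reversal if necessary. Put $u_0=uu'$, $v_0=v'v$, $u_1=u'u$, and $v_1=vv'$. Choose terminal strings $x,y,z$ such that the start symbol derives $xXz$ and $X$ derives $y$. Then every $W(b)$ belongs to $L_A$. In particular $xyz$ does, so the width is $r$. ∎

PROPOSITION 20. *Let the context-free language $L\subseteq\Sigma^+$ have a frame of width $r$. There is a constant $c$ such that, for all large $k$ and $N=T(rk-c)$, there are $k$-valued languages $M_1,\dots,M_N$ for which the sets $L-M_j$ are non-empty, pairwise disjoint, and contain only strings of length at least $N$. If the frame is flat, the $M_j$ can be chosen as subsets of $L$.*

*Proof.* Apply Lemma 16 to $R=R_{a_*}$. Let $h$ be the homomorphism with $h(0)=u_0$ and $h(1)=u_1$, and define the regular sets
$$H=\{u_0,u_1\},\qquad Y=y\{v_0,v_1\}^+z,\qquad Y_0=Y-H^+Y.$$
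For $w\in xH^*Y$, the strings $b$ with $w\in xh(b)Y$ are prefixes of one another. Let $b(w)$ be the longest. Thus $b(w)=b$ if and only if $w\in xh(b)Y_0$. Put
$$C=\{\,w\in xH^*Y\mid b(w)\in V\,\},$$
and for $w\in C$ let $\rho(w)=\pi(b(w))$.

If $b\in V$, then $b(W(b))$ extends $b$. By Lemma 16(i), $W(b)\in L\cap C$ and $\rho(W(b))=\pi(b)$. So $\rho$ maps $L\cap C$ onto $R$.

Let $\Omega=L$ if the frame is flat, and $\Omega=\Sigma^+$ otherwise. In both cases $xH^*Y\subseteq\Omega$. Hence
$$K=\Omega-C=(\Omega-xH^*Y)\ \cup\ x\,h(\{0,1\}^*-V)\,Y_0$$
is context-free.

For a position $p$, put
$$P_p=x\,H^{ep}\,u_0\,H^+\,Y\subseteq\Omega.$$
This is a product over the fixed languages $H$, $H^+$, and $\{v_0,v_1\}^+$, the last being omitted for a flat frame. It is anchored on the $r$ symbols of $xyz$. By Lemma 16(ii),
$$\text{for }w\in C\text{ and }p\le|\rho(w)|:\qquad w\in P_p\iff\rho(w)[p]=0. \tag{2}$$

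Given $n$, take the sets $I_j$ of the Key Lemma for the seed $a_*$, and define
$$M_j=K\cup\bigcup_{p\in I_j}P_p\subseteq\Omega.$$
We claim that
$$L-M_j=\{\,w\in L\cap C\mid\rho(w)\text{ passes }I_j\,\}. \tag{3}$$
If $w\in L-M_j$, then $w\in C$, and (2) shows that $\rho(w)$ passes $I_j$. Conversely, let $w\in L\cap C$ and suppose $\rho(w)$ passes $I_j$. By Lemma 15(iii), every $p\in I_j$ satisfies $p\le|\rho(w)|$. So (2) applies, and $w$ belongs neither to $K$ nor to any $P_p$ with $p\in I_j$.

By (3) and the Key Lemma, the $B^n(a_*)$ sets $L-M_j$ are non-empty and pairwise disjoint. Their members satisfy $|w|\ge|\rho(w)|\ge B^n(a_*)\ge T(n)$.

The languages $K$, $H$, $H^+$, and $\{v_0,v_1\}^+$ do not depend on $n$. By Lemma 17, all the $M_j$ are therefore $k$-valued when $n+1=r(k-c_0)$. Take $c=rc_0+1$ and keep $T(n)$ of them. ∎

*Proof of Theorem 7.* Part (i) follows from Propositions 12 and 13.

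For the upper bounds in (ii) and (iii), observe that a union of characteristic sets for the context-free languages $L_A$ is a characteristic set for $L$. If $L_A$ is unbounded, then $|A|\le r$, and Proposition 8 gives $\chi_{L_A}(k)\le T(rk+O(1))$. If $L_A$ is bounded, Proposition 12 and Lemma 4(c) give
$$\chi_{L_A}(k)\le B^{O(1)}(k)\le T(k+O(1)).$$
There are at most $(|\Sigma|+1)^\ell$ strings of length at most $\ell$. By Lemma 4(c), bounding the number of sentences therefore adds only a constant to the height.

For the lower bounds, note that the $k$-valued languages are closed under reversal, by exchanging the two slashes. So Lemma 19 lets us apply Proposition 20. A characteristic set must meet each of the disjoint sets $L-M_j$. If $L$ is regular, then $M_j\subset L$, so a tell-tale must meet each of them too. ∎

## 5. Consequences for Learning

### 5.1. A Fixed Target

A learner may happen to guess the target early. What the Main Theorem limits is the point from which that guess can be relied on. The first part of the next corollary is a lower bound on the locking sequences of Blum and Blum (1975). A learner is *conservative* if it keeps its guess as long as that guess generates all the data.

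COROLLARY 21. *Let $L$ be an unbounded regular language of rank $r$. There is a constant $c$ such that the following hold for all large $k$, with $N=T(rk-c)$.*

(a) *Let $\varphi$ be any function that learns $\mathcal G_k$ in the limit from positive data. Let $\sigma$ be a non-empty finite sequence from $L$ with fewer than $N$ distinct sentences of length at least $N$. Then $\sigma$ has an extension within $L$ on which $\varphi$ guesses a proper subset of $L$. If $\varphi$ is conservative, it does not guess $L$ on $\sigma$.*

(b) *For every probability distribution $\mu$ on $L$, there is a $k$-valued language $M\subset L$ such that, for all $m$, samples of $m$ independent draws from $\mu$ and from $\mu(\,\cdot\mid M)$ are at total variation distance at most $m/N$.*

(c) *When $L$ is presented in length-lexicographic order, Kanazawa's algorithm $\psi_{k\text{-valued}}$ makes a wrong guess after reading at least $N$ sentences.*

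*Proof.* Take $M_1,\dots,M_N\subset L$ from Proposition 20.

(a) Some $M_j$ contains all of $\sigma$. Continue $\sigma$ with an enumeration of $M_j$. On this sequence $\varphi$ converges to a grammar for $M_j$, although no sentence contradicts $L$.

(b) Some $j$ has $\mu(L-M_j)\le1/N$. A sample from $\mu$ leaves $M_j$ with probability at most $m/N$, and conditioned on not leaving it, it is a sample from $\mu(\,\cdot\mid M_j)$.

(c) Let $w$ be the first string of $L-M_1$, and let $m$ be the number of sentences preceding it. Since $L$ has a frame, $m$ is at least exponential in $|w|$. So $m\ge|w|\ge N$ for large $k$.

After $m$ sentences, the algorithm chooses from a finite set of candidates computed from an initial part of the data. It picks one whose language is minimal on strings of length at most $m$ (Kanazawa 1996, Definitions 65, 77, and 78). By his Lemma 74, some candidate generates a subset of $M_1$, and hence of $L-\{w\}$. A grammar for $L$ is therefore not picked. ∎

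### 5.2. A Fixed Value of $k$

It is also customary to fix the class and measure samples against the size of the target grammar. The same height appears.

THEOREM 22. *Let $|\Sigma|=s\ge2$. There is a constant $c$ such that the following hold for all $k,m\ge c$.*

(i) *The language of every $k$-valued grammar of size at most $m$ has a characteristic set in $\mathcal G_k$ whose cardinality and sentence lengths are at most $B^{sk+c}(m)$.*

(ii) *For some $k$-valued grammar of size at most $m$, every tell-tale for its language in $\mathcal G_k$ contains at least $B^{sk-c}(m)$ sentences of length at least $B^{sk-c}(m)$.*

*Proof.* Part (i) follows from Proposition 8 and Lemma 4(c).

For (ii), use the flat frame for $\Sigma^+$ in which $x$ lists all symbols, $u_0$ and $u_1$ are two distinct symbols, and the other strings are empty. Carry out the construction of Proposition 20 with $R=\bigcup_aR_a$.

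For each $a$, let $Q_a$ be the product
$$xF_1\cdots F_{e(a+1)+1}H^+,$$
where $F_{ei+1}=u_0$ for $1\le i\le a$, $F_{e(a+1)+1}=u_1$, and every other $F_i$ is $H$. For $w\in C$, Lemma 16(ii) shows that $w\in Q_a$ if and only if $\rho(w)$ has seed $a$. Indeed, a record with seed $a'\ne a$ disagrees with $0^a1$ at position $\min(a,a')+1$.

Take the target $L=K\cup Q_a$, where $a\ge a_*$. By Lemma 17, it has a $(c_0+1)$-valued grammar of size $O(a)$. For $p>a+1$, the set $Q_a\cap P_p$ is again a product anchored on $\Sigma$. With the sets $I_j$ of the Key Lemma for the seed $a$, put
$$M_j=K\cup\bigcup_{p\in I_j}(Q_a\cap P_p)\subseteq L.$$
As in (3), $L-M_j$ consists of the $w\in C$ such that $\rho(w)$ belongs to $R_a$ and passes $I_j$. The $M_j$ are $k$-valued when $n+1=s(k-c_0)$. So every tell-tale contains at least $B^n(a)$ sentences of length at least $B^n(a)$.

Choose $a=\lfloor m/c_1\rfloor$, with $c_1$ a constant large enough that the grammar has size at most $m$. For large $m$, we have $a\ge a_*$, and $B(a)\ge m$ by Lemma 4(c). Hence $B^n(a)\ge B^{n-1}(m)$. ∎

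## 6. Discussion: Where the Tower Comes From

Kanazawa uses König's Lemma twice, once to forget which entry of a word was used, and once to forget the structure of the sentence. Only after the second step does the tower appear. Inclusion between structure languages is decidable (Buszkowski 1987). If the proof of Proposition 8 is run with structures in place of strings, the search for $w_i$ can thus be preceded by a test of whether it will succeed. A computable function then takes the place of $B$, and characteristic sets of structures have computably bounded size.

Part (iii) of the Main Theorem does not extend to all context-free targets. Consider
$$L=\{\,wcw^{\mathrm R}\mid w\in\{a,b\}^*\,\},$$
and a context-free grammar without useless symbols that generates a subset of $L$. A non-terminal that derives a string without $c$ derives only that string, since the other half of the sentence determines it. Eliminating these non-terminals leaves a linear grammar, from which one reads off a finite automaton for the left halves. So the length of the first missing sentence, if there is one, is computably bounded in the size of the grammar.

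By Theorem 1(d) and Lemma 9, this $L$ has tell-tales in $\mathcal G_k$ whose size is computably bounded in $k$. Its characteristic sets nevertheless require a tower of height $3k+O(1)$.

We have not determined which non-regular targets have computably bounded tell-tales. Nor have we closed the gap between $k$ and $k^2$ in part (i). Finally, our tower lower bounds apply only when $k$ is large enough to accommodate a fixed grammar built from a universal machine. They make no claim about small values such as $k=2$.

## Appendix

## 7. Shinohara's Classes

Shinohara (1990) proved learnability for context-sensitive grammars with a bounded number of rules. For these classes, each rule costs one application of $B$.

THEOREM 23. *Let $\mathcal C_n$ be the class of $\epsilon$-free context-free grammars with at most $n$ rules, or the class of non-contracting grammars with at most $n$ rules. Then parts* (ii) *and* (iii) *of Theorem 7 hold for all large $n$, with $\mathcal C_n$ in place of $\mathcal G_k$ and $n$ in place of $rk$.*

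*Proof.* For the lower bounds, use the last assertion of Lemma 17 in the proof of Proposition 20. Both classes are closed under reversal.

For the upper bounds, apply Lemma 9, and put $a_0=0$ and $a_{i+1}=a_i+|w_i|$. The grammar $G_i$ has at most $a_i$ rules, with sides of length at most $a_i$. After renaming non-terminals, the pair $(a_i,G_i)$ therefore has a code of length computably bounded in $a_i$. A search computes $a_{i+1}$ from this code. Lemma 4(a) and (d) give $|w_j|\le T(n+O(1))$, and Lemma 4(c) bounds the number of sentences. ∎

Combined with Theorem 1(d), this gives an upper bound of height $2k|\Sigma|+O(1)$ for $k$-valued grammars. Kanazawa's direct argument through rigid structure languages gives $k|\Sigma|+O(1)$. For $|\Sigma|\ge2$, the Main Theorem shows that this height can be improved only in its additive constant.
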